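# The Optimal Dependence of Regret on Sharpness in Safe Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe optimization with bandit feedback, where the unknown linear response to every action must lie in a known compact set and the reward is a Lipschitz function of that response. Hutchinson, Turan and Alizadeh (2023) bounded the regret through the *sharpness* of the set of feasible responses. Their bound is $\tilde{\mathcal O}(T^{2/(2+\alpha)})$ for sharpness of order $\Delta^\alpha$, and $\tilde{\mathcal O}(T^{2/3})$ for polytope-sharp sets. We add a quadratic bonus to their algorithm and determine the optimal exponents. The exponent is $1-\alpha/2$ when actions and responses have the same dimension, or when the action set is a polytope or an ellipsoid. For general convex action sets it is $\min\{\frac{2}{2+\alpha},\frac{4-3\alpha}{4-2\alpha}\}$. In all of these cases polytope-sharp sets admit $\tilde{\mathcal O}(\sqrt T)$ regret, even if they are nonconvex or disconnected. For an arbitrary compact action set, the $\tilde{\mathcal O}(\sqrt T)$ bound holds for almost every value of the unknown parameter, and the exceptional values cannot be avoided.

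## 1. Introduction

A system that learns under a safety requirement can use an action only after its data show that the action is safe. When the best action is on the boundary of the safe region, the learner has to approach it from the inside. The cost of doing so depends on the shape of the region, which in applications such as power flow and collision avoidance need not be convex.

Hutchinson et al. (2023) formalized this question. An agent picks actions in a compact set $\mathcal A\subset\mathbb R^d$, and an unknown matrix $\Theta_*$ maps them to responses that must lie in a compact set $\mathcal E\subset\mathbb R^n$. The main theorem of that paper bounds the regret by a quantity of order
$$T'+T\,\mathrm{Sharp}_{\mathcal Y}\big(\tilde{\mathcal O}(1/\sqrt{T'})\big)+\tilde{\mathcal O}(\sqrt T),\tag{1}$$
where $\mathcal Y=\Theta_*\mathcal A\cap\mathcal E$ and $T'$ is the length of an initial exploration phase. For polytope-sharp $\mathcal Y$ this gives $\tilde{\mathcal O}(T^{2/3})$.

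The bound (1) credits only the first $T'$ rounds with enlarging the set of actions known to be safe. We exploit the fact that nearly optimal actions are cheap to sample, and that these samples can certify still better actions. How far this process reaches depends on the action set. If $\mathrm{Sharp}_{\mathcal Y}(\Delta)=\mathcal O(\Delta^\alpha)$ with $\alpha\in(0,1]$, we obtain regret $\tilde{\mathcal O}(T^\gamma)$ for every $\Theta_*$, with the following exponents.

| Action set | $\gamma$ from (1) | $\gamma$ in this paper | at $\alpha=1$ |
|---|---|---|---|
| compact with $d=n$, or a polytope, or an ellipsoid | $\frac{2}{2+\alpha}$ | $1-\frac\alpha2$ | $\frac12$ |
| convex, $d>n$ | $\frac{2}{2+\alpha}$ | $\min\{\frac2{2+\alpha},\frac{4-3\alpha}{4-2\alpha}\}$ | $\frac12$ |
| compact, $d>n$ | $\frac{2}{2+\alpha}$ | $\frac{2}{2+\alpha}$ | $\frac23$ |

We prove a matching lower bound for each row and every $n\ge2$. In particular, convexity of $\mathcal A$ lowers the worst-case exponent exactly when $\alpha>2/3$.

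The last row shows that the exponent $2/3$ cannot be improved for all instances. The obstruction is confined to a null set, however. For any compact $\mathcal A$, the regret is $\tilde{\mathcal O}(\sqrt T)$ for almost every $\Theta_*$ at which $\mathcal Y$ is polytope-sharp. It even suffices that the known set $\mathcal E$ be polytope-sharp. Our optimality claims concern the exponent of $T$, and not dimension or logarithmic factors.

**Related work:** The two-phase method behind (1) goes back to Amani et al. (2019). Zibaie et al. (2025) extend the sharpness analysis to private feedback, again with rate $T^{2/3}$. Regret $\tilde{\mathcal O}(\sqrt T)$ is known when an action can be moved along a segment toward a known safe action. This covers linear constraints with convex or star-convex action sets (Moradipari et al., 2021; Pacchiano et al., 2021, 2024). The closest result is that of Hutchinson et al. (2024), who allow a convex $\mathcal E$, with a star-convex $\mathcal A$ and an unknown linear reward. Roknilamouki et al. (2025) treat one linear constraint and require such segments only near its boundary. In our setting the feasible set need not contain any segment that ends at the optimum. Gangrade et al. (2024) prove a $\sqrt T$ lower bound caused by the limited precision with which a boundary can be located, and our first lower bound has the same cause.

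Several of our tools have precedents. Quadratic bonuses are used for unconstrained linear bandits in arXiv:2612.09742. Keeping the variance at an action proportional to its suboptimality is the principle of inverse gap weighting (Abe and Long, 1999; Foster et al., 2020). Our reachable set is a cost-sensitive version of the one of Sui et al. (2015). The volume argument in Appendix A.5 is modeled on the one for barycentric spanners (Awerbuch and Kleinberg, 2008).

**Notation:** We write $\bar{\mathcal B}_p(r)$ for the closed $p$-norm ball of radius $r$ about the origin, $\mathbf e_i$ for the standard basis vectors, and $\|x\|_V=\sqrt{x^\top Vx}$. Distances and diameters are Euclidean unless stated otherwise. The notation $\tilde{\mathcal O}$ hides powers of $\log T$.

## 2. Problem Setup

We use the model and assumptions of Hutchinson et al. (2023). In round $t=1,\dots,T$ the agent plays $x_t$ in a compact set $\mathcal A\subset\mathbb R^d$ and sees $y_t=\Theta_*x_t+\epsilon_t$. The unknown matrix $\Theta_*\in\mathbb R^{n\times d}$ has rank $n\le d$. The set $\mathcal A$, the compact safety set $\mathcal E\subset\mathbb R^n$ and the reward function $f$ are known.

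Every action should belong to $\mathcal X=\{x\in\mathcal A:\Theta_*x\in\mathcal E\}$. Let $x_*$ maximize $f(\Theta_*x)$ over $\mathcal X$, and put $y_*=\Theta_*x_*$ and $\mathcal Y=\Theta_*\mathcal X$. The *gap* of $x\in\mathcal X$ and the regret are
$$g(x)=f(y_*)-f(\Theta_*x),\qquad R_T=\sum_{t=1}^Tg(x_t).$$

**Assumption 1.** For known $L$ and $S$, we have $\mathcal A\subseteq\bar{\mathcal B}_2(L)$, and $\Theta_*$ belongs to the set $\mathcal C^0$ of matrices whose rows have 2-norm at most $S$.

**Assumption 2.** Given the past and $x_t$, each coordinate of $\epsilon_t$ is centered and $R$-subgaussian, with $R$ known.

**Assumption 3.** The function $f$ is $M$-Lipschitz on $\mathcal E$ in the 2-norm.

**Assumption 4.** The set $\mathcal G^0=\{x\in\mathcal A:\Theta x\in\mathcal E\text{ for all }\Theta\in\mathcal C^0\}$ has an interior point.

Since $\Theta_*$ is onto, $\mathcal Y$ has nonempty interior. Also, $0$ is interior to $\mathcal E$, because $\bar{\mathcal B}_\infty(S\|x\|_2)\subseteq\mathcal E$ for every $x\in\mathcal G^0$.

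## 3. Proposed Algorithm

Fix $\nu>0$ and $\delta\in(0,1/2)$. Let $V_t=\nu I+\sum_{s\le t}x_sx_s^\top$, and estimate the $i$th row of $\Theta_*$ by $\hat\theta^i_t=V_t^{-1}\sum_{s\le t}x_sy_s^i$. A union bound over the rows gives the usual confidence set.

**Theorem 1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 10). *Let $\sqrt{\beta_t}=R\sqrt{d\log(1+tL^2/(d\nu))+2\log(n/\delta)}+\sqrt\nu S$. With probability at least $1-\delta$, for all $t$ the matrix $\Theta_*$ lies in*
$$\mathcal C_t=\{[\theta^1\cdots\theta^n]^\top:\|\theta^i-\hat\theta^i_t\|_{V_t}\le\sqrt{\beta_t}\text{ for all }i\}.$$

The actions certified by this set are $\mathcal G_t=\{x\in\mathcal A:\Theta x\in\mathcal E\text{ for all }\Theta\in\mathcal C_t\}$.

> **Algorithm 1.** Parameters: an exploration length $T'$ and a weight $B>0$.
>
> *Pure exploration.* For $t\le T'$, draw $x_t$ i.i.d. from a distribution on $\mathcal G^0$ with $\lambda_-:=\lambda_{\min}(\mathbb E[x_tx_t^\top])>0$.
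>
> *Exploration-exploitation.* For $t>T'$, choose
> $$(x_t,\tilde\Theta_t)\in\operatorname*{arg\,max}_{(x,\Theta)\in\mathcal G_{t-1}\times\mathcal C_{t-1}}\ f(\Theta x)+B\|x\|^2_{V_{t-1}^{-1}}.\tag{2}$$
> If $\mathcal G_{t-1}$ is empty, play any action in $\mathcal G^0$.

With $B=0$ this is the algorithm of Hutchinson et al. (2023). As there, the maximization is nonconvex in general, and we make no claim about its computational cost. The new term spends $\tilde{\mathcal O}(dB)$ regret on exploration and directs it toward certified actions with small gap.

## 4. Regret Analysis

We first describe, without reference to noise, which actions can be certified at a given cost. We then show that Algorithm 1 competes with all of them.

### 4.1 Geometric Properties of Safety and Action Sets

The proofs for this section are in Appendix A. All shrinkage is in the infinity norm.

**Definition 1** (Hutchinson et al., 2023). For a compact set $\mathcal D$, the *shrunk set* is $\mathcal D_\Delta=\{y:y+\bar{\mathcal B}_\infty(\Delta)\subseteq\mathcal D\}$. The *maximum shrinkage* $H_{\mathcal D}$ is the largest $\Delta$ with $\mathcal D_\Delta\neq\emptyset$. For $\Delta\le H_{\mathcal D}$, the *sharpness* is $\mathrm{Sharp}_{\mathcal D}(\Delta)=\max_{y\in\mathcal D}\mathrm{dist}(y,\mathcal D_\Delta)$. The set is *polytope-sharp* if each of its points lies in a polytope $\mathcal F\subseteq\mathcal D$ with nonempty interior.

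Write $H=H_{\mathcal Y}$. We need to control sharpness only at the optimum.

**Definition 2.** A nondecreasing function $\phi$ on $(0,H]$ is a *sharpness bound* if $\phi(s)/s$ is nonincreasing and $\phi(s)\ge\max\{s,\mathrm{dist}(y_*,\mathcal Y_s)\}$.

Boundary points of $\mathcal Y$ show that $\mathrm{Sharp}_{\mathcal Y}(s)\ge s$. Hence, for $\alpha\in(0,1]$, the function $\Gamma s^\alpha$ is a sharpness bound whenever it dominates $\mathrm{Sharp}_{\mathcal Y}$. If $y_*$ lies in a polytope $\mathcal F\subseteq\mathcal Y$ with nonempty interior, then $s\,\mathrm{diam}(\mathcal Y)/H_{\mathcal F}$ is a sharpness bound, as one sees by moving $y_*$ toward the center of a largest cube in $\mathcal F$. Thus polytope-sharp sets have $\alpha=1$.

The *margin* $m(x)$ of $x\in\mathcal X$ is the infinity-norm distance from $\Theta_*x$ to the complement of $\mathcal E$. The next definition is the basis of our analysis.

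**Definition 3.** For $a,b>0$, the *reachable set* $\mathcal R(a,b)$ is the smallest set $\mathcal R\subseteq\mathcal X$ that contains every $x\in\mathcal X$ having a representation
$$x=\sum_{i=1}^Nc_iz_i+v,\qquad z_i\in\mathcal R,\qquad a\sum_{i=1}^N|c_i|\sqrt{g(z_i)}+b\|v\|_2\le m(x),\tag{3}$$
where $N\ge0$, $c_i\in\mathbb R$ and $v\in\mathbb R^d$. The *residual gap* is $\mathrm{Res}(a,b)=\inf\{g(x):x\in\mathcal R(a,b)\}$, with $\inf\emptyset=\infty$.

Here $b\|v\|_2$ is the uncertainty left by pure exploration, and $a\sqrt{g(z)}$ is the uncertainty left after a fixed regret budget is spent on $z$. An action is reachable once its margin covers the uncertainty of its representation. The residual gap is nondecreasing in $a$ and $b$. Using only $N=0$ gives the sharpness term of (1).

**Proposition 1.** *If $bL\le H$, then $\mathrm{Res}(a,b)\le M\,\mathrm{Sharp}_{\mathcal Y}(bL)$.*

Repeated use of (3) does much better. In Propositions 2–4, $\phi$ is a sharpness bound and $\Delta\in(0,H]$. We start with instances in which nearby responses come from nearby actions.

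**Definition 4.** An instance is *$\kappa$-liftable* if each $y\in\mathcal Y$ equals $\Theta_*x$ for some $x\in\mathcal A$ with $\|x-x_*\|_2^2\le\kappa\|y-y_*\|_2$.

**Proposition 2.** *For a $\kappa$-liftable instance, $\mathrm{Res}(a,b)\le M\phi(\Delta)$ whenever*
$$bL\le H/2\quad\text{and}\quad2(a\sqrt M+2b\sqrt\kappa)^2\phi(\Delta)\le\Delta^2.$$
*One can take $\kappa=4L^2/H$ if $d=n$ or $\mathcal A=\bar{\mathcal B}_2(L)$. A finite $\kappa$ exists if $\mathcal A$ is an ellipsoid or a polytope, or if $x_*$ is interior to $\mathcal A$.*

A similar bound holds for semialgebraic sets, that is, finite unions of sets described by finitely many polynomial inequalities.

**Proposition 3.** *If $\mathcal A$ and $\mathcal E$ are semialgebraic, there is $s_0>0$ such that $\mathrm{Res}(a,b)\le M\phi(\Delta)$ whenever $\max(bL,\Delta)\le s_0$ and $Ma^2\phi(\Delta)<\Delta^2$.*

For a general convex action set, nearby responses may come only from distant actions. The agent can still move a short way toward an uncertified action and extrapolate from there.

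**Proposition 4.** *If $\mathcal A$ is convex, then $\mathrm{Res}(a,b)\le M\phi(\Delta)$ whenever $bL\le H/2$ and $72Ma^2\phi(\Delta)^3\le\Delta^4$.*

For an arbitrary action set the process can stall, because a nearly optimal action may point in a direction that good actions with larger margin do not span. A small change of $\Theta_*$ gives that action a larger margin, and few essentially new directions can appear in succession. This makes stalling rare.

**Proposition 5.** *For each $\mathcal A,\mathcal E,f$ there is a Lebesgue-null set $\mathcal N\subset\mathcal C^0$ with the following property. If $\Theta_*\notin\mathcal N$ and $y_*$ lies in a polytope $\mathcal F\subseteq\mathcal E$ with nonempty interior, then $\mathrm{Res}(\eta,\eta)=\mathcal O(\eta^2\log^6(1/\eta))$ as $\eta\to0$.*

### 4.2 Regret Bound

Put $\Lambda_T=2d\log(1+TL^2/(d\nu))$ and $t_\delta=8L^2\log(d/\delta)/\lambda_-$.

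**Theorem 2.** *Let Assumptions 1–4 hold, let $t_\delta\le T'\le T$, and set*
$$a=2\sqrt{\beta_T/B},\qquad b=2\sqrt{2\beta_T/(2\nu+\lambda_-T')}.$$
*With probability at least $1-2\delta$, Algorithm 1 plays only actions in $\mathcal X$, and*
$$R_T\le2M\sqrt nLST'+(T-T')\,\mathrm{Res}(a,b)+B\Lambda_T+2M\sqrt{n\beta_T\Lambda_T(T-T')}.$$

With Proposition 1 and a small $B$, this recovers the main theorem of Hutchinson et al. (2023). The other propositions improve on it. The corollaries below hold on the event of Theorem 2. Let
$$\Delta_T=\sqrt{\beta_T\Lambda_T/T}=\tilde{\mathcal O}(d/\sqrt T),\qquad t_0=\max\{t_\delta,\ 32\beta_TL^2/(\lambda_-H^2)\}.$$

**Corollary 1.** *Let $\phi$ be a sharpness bound, and suppose that $T'\le T$ for the choices below.*

*(a) Let the instance be $\kappa$-liftable and $\Delta_T\le H$. With $B=32MT\phi(\Delta_T)/\Lambda_T$ and $T'=\lceil\max\{t_0,\,256\kappa T\phi(\Delta_T)/(\lambda_-\Lambda_T)\}\rceil$,*
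$$R_T\le2M\sqrt nLST'+(33+2\sqrt n)MT\phi(\Delta_T).$$

*(b) Let $\mathcal A$ be convex and $\Delta\in(0,H]$. With $B=288M\beta_T\phi(\Delta)^3/\Delta^4$ and $T'=\lceil t_0\rceil$,*
$$R_T\le2M\sqrt nLST'+MT\Big(\phi(\Delta)+288\frac{\Delta_T^2\phi(\Delta)^3}{\Delta^4}+2\sqrt n\Delta_T\Big).$$

Part (a) evaluates the sharpness at scale $1/\sqrt T$, where (1) has $1/\sqrt{T'}$. For $\phi(s)=\Gamma s$, part (b) with $\Delta=\Gamma\Delta_T$ gives $\tilde{\mathcal O}(M(\Gamma^2+\sqrt n)d\sqrt T)$ plus a logarithmic term. The rates in $T$ can also be attained without knowing $\Gamma$, $H$ or $\kappa$.

**Corollary 2.** *Fix an instance with a sharpness bound $\Gamma s^\alpha$, $\alpha\in(0,1]$. The choice $T'=B=\lceil T^\gamma\rceil$ gives $R_T=\tilde{\mathcal O}(T^\gamma)$ for*

*(a) $\gamma=1-\alpha/2$, if $d=n$, or $\mathcal A$ is a polytope or an ellipsoid, or $x_*$ is interior to $\mathcal A$, or $\mathcal A$ and $\mathcal E$ are semialgebraic;*

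*(b) $\gamma=(4-3\alpha)/(4-2\alpha)$, if $\mathcal A$ is convex;*

*(c) $\gamma=2/(2+\alpha)$, in all cases.*

**Corollary 3.** *Take $T'=B=\lceil\sqrt T\rceil$. If $\mathcal Y$ is polytope-sharp, then $R_T=\tilde{\mathcal O}(\sqrt T)$ in cases (a) and (b) of Corollary 2. For an arbitrary compact $\mathcal A$, the same rate holds whenever $\Theta_*\notin\mathcal N$ and either $\mathcal Y$ or $\mathcal E$ is polytope-sharp.*

The implied constants in Corollaries 2 and 3 may depend on the instance, including $\Theta_*$.

The proofs are in Appendix B. Writing $U_t$ for the maximum value in (2), we split the gap of round $t$ as
$$g(x_t)=\underbrace{f(y_*)-U_t}_{\text{Term I}}+\underbrace{U_t-f(\Theta_*x_t)}_{\text{Term II}}.$$
Term II is bounded by standard arguments. For Term I, the point is that if $U_t$ falls short of the optimal reward, then every certified action has a bonus smaller than its gap. This forces $\mathcal G_{t-1}$ to be closed under rule (3).

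**Lemma 1.** *Let $T'<t\le T$, and suppose that $\Theta_*\in\mathcal C_{t-1}$, $\lambda_{\min}(V_{T'})\ge\nu+\lambda_-T'/2$ and $\mathcal R(a,b)\ne\emptyset$. Then $\mathcal G_{t-1}\neq\emptyset$ and $\mathrm{Term\ I}\le\mathrm{Res}(a,b)$.*

## 5. Lower Bounds

Let the noise be standard Gaussian and let $S=2$. Call an algorithm *safe* if, for every full-rank parameter in $\mathcal C^0$, all of its actions are feasible with probability at least $0.9$. The algorithm may be randomized and tailored to $T$, $\mathcal A$, $\mathcal E$ and $f$. Algorithm 1 is safe for $\delta\le0.1$.

**Theorem 3.** *Let $n\ge2$, $\alpha\in(0,1]$ and $f(y)=y_1$. There is a compact set $\mathcal E$ with $\mathrm{Sharp}_{\mathcal E}(\Delta)=\mathcal O(\Delta^\alpha)$, a polytope if $\alpha=1$, for which the following holds. In each case below Assumptions 1–4 are satisfied and $\mathcal Y=\mathcal E$. At each stated horizon, with probability at least $0.7$, any safe algorithm plays only feasible actions and has the stated regret.*

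*(a) If $d\ge n$ and $\mathcal A\supseteq\bar{\mathcal B}_2(8\sqrt n)$, then $R_T\ge T^{1-\alpha/2}/50$ for all $T$ and all $\Theta_*$ in a nonempty open set.*

*(b) If $d>n$, there are a convex $\mathcal A$ and a $\Theta_*$ such that $R_T\ge T^{\min\{\frac2{2+\alpha},\frac{4-3\alpha}{4-2\alpha}\}-o(1)}$ along a sequence $T\to\infty$.*

*(c) If $d>n$, there are a compact $\mathcal A$ and a $\Theta_*$ such that $R_T\ge T^{\frac2{2+\alpha}-o(1)}$ along a sequence $T\to\infty$.*

The instances do not depend on $T$. For $\alpha=1$, part (a) shows that the exponent in Corollary 3 is optimal on an open set of parameters, and part (c) shows that the set $\mathcal N$ cannot be removed. The proof is in Appendix C.

## Appendix A. Proofs from Section 4.1

Write $\mathcal R=\mathcal R(a,b)$. For $s\in(0,H]$, let $z_s\in\mathcal X$ be an action whose response is a point of $\mathcal Y_s$ nearest to $y_*$. Then
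$$m(z_s)\ge s,\qquad\|\Theta_*z_s-y_*\|_2\le\phi(s),\qquad g(z_s)\le M\phi(s).\tag{4}$$
Definition 2 implies that $\phi(2s)\le2\phi(s)$, and that $\phi(s)/s^2$ and $\phi(s)^3/s^4$ are nonincreasing.

If $bL\le H/2$, then $z_s\in\mathcal R$ for $s\in(H/2,H]$, by (3) with $N=0$. By downward induction along $s=2^j\Delta$, the bound $\mathrm{Res}(a,b)\le M\phi(\Delta)$ then follows from
$$z_{2s}\in\mathcal R\ \Longrightarrow\ z_s\in\mathcal R\qquad(\Delta\le s\le H/2).\tag{5}$$

We also need the fact that reachability propagates along paths.

**Lemma 2.** *If a continuous path in $\mathcal X$ starts in $\mathcal R$ and satisfies $a\sqrt g<m$ at each of its points, then its endpoint is in $\mathcal R$.*

*Proof.* The margin is $S$-Lipschitz and $g$ is continuous, so $m-a\sqrt g\ge c$ on the path for some $c>0$. Choose successive points $u_0,\dots,u_N$ from its start to its end with $(b+S)\|u_{i+1}-u_i\|_2\le c$. Then
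$$a\sqrt{g(u_i)}+b\|u_{i+1}-u_i\|_2\le m(u_i)-S\|u_{i+1}-u_i\|_2\le m(u_{i+1}).$$
By (3), $u_i\in\mathcal R$ implies $u_{i+1}\in\mathcal R$. ∎

### A.1 Proof of Proposition 1

The action $z_{bL}$ satisfies (3) with $N=0$, and its gap is at most $M\,\mathrm{Sharp}_{\mathcal Y}(bL)$. ∎

### A.2 Proof of Proposition 2

Choose $z_s$ with $\|z_s-x_*\|_2^2\le\kappa\phi(s)$. For the representation $z_s=z_{2s}+(z_s-z_{2s})$, the left side of the inequality in (3) is at most
$$a\sqrt{M\phi(2s)}+2b\sqrt{\kappa\phi(2s)}\le(a\sqrt M+2b\sqrt\kappa)\sqrt{2\phi(s)}\le s.$$
This proves (5).

We turn to the examples. The ellipsoid $\Theta_*\bar{\mathcal B}_2(L)$ contains $\mathcal Y$, and hence a Euclidean ball of radius $H$. So the pseudoinverse satisfies $\|\Theta_*^+\|_2\le L/H$.

If $d=n$, the preimage $x$ of $y\in\mathcal Y$ satisfies $\|x-x_*\|_2^2\le2L\|x-x_*\|_2\le(2L^2/H)\|y-y_*\|_2$.

If $\mathcal A=\bar{\mathcal B}_2(L)$, put $u=\Theta_*^+y$, $u_*=\Theta_*^+y_*$ and $k_*=x_*-u_*\in\ker\Theta_*$. Then $\|u\|_2\le L$ and $\|k_*\|_2^2\le L^2-\|u_*\|_2^2$. Let $k$ be the projection of $k_*$ onto $\bar{\mathcal B}_2((L^2-\|u\|_2^2)^{1/2})$. The action $x=u+k$ is in $\mathcal A$ and has response $y$. Using $(\sqrt p-\sqrt q)^2\le|p-q|$, we get
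$$\|x-x_*\|_2^2\le\|u-u_*\|_2^2+\big|\|u\|_2^2-\|u_*\|_2^2\big|\le4L\|u-u_*\|_2\le4L\|\Theta_*^+\|_2\|y-y_*\|_2.$$
An affine change of variables extends this to ellipsoids.

If $\mathcal A$ is a polytope, the error bound of Hoffman (1952) gives a constant $C$ with $\mathrm{dist}(x_*,\{x\in\mathcal A:\Theta_*x=y\})\le C\|y-y_*\|_2$ for all $y\in\Theta_*\mathcal A$. So $\kappa=2LC$ works.

If $x_*$ is interior to $\mathcal A$, use $x_*+\Theta_*^+(y-y_*)$ for $y$ near $y_*$, and $\|x-x_*\|_2\le2L$ for all other $y$. ∎

### A.3 Proof of Proposition 3

By the Tarski–Seidenberg theorem, the set of pairs $(s,x)$ such that $x$ is a valid choice of $z_s$ is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable has finitely many discontinuities (van den Dries, 1998, Chapters 6 and 3). We may therefore take $s\mapsto z_s$ continuous on some interval $(0,s_0]$.

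Since $bL\le s_0$, we have $z_{s_0}\in\mathcal R$. For $s\in[\Delta,s_0]$, (4) gives $a\sqrt{g(z_s)}\le a\sqrt{M\phi(s)}<s\le m(z_s)$. Lemma 2 shows that $z_\Delta\in\mathcal R$. ∎

### A.4 Proof of Proposition 4

We verify (5). Let $\tau=s/(3\phi(s))\le1/3$ and $u=(1-\tau)z_{2s}+\tau z_s$. The segment from $z_{2s}$ to $u$ lies in $\mathcal A$. Along it the response moves by at most $\tau(\phi(2s)+\phi(s))\le s$, so each of its points is feasible with margin at least $s$. Its responses are within $2\phi(s)$ of $y_*$. Hence on the segment
$$a\sqrt g\le a\sqrt{2M\phi(s)}\le\frac{s^2}{6\phi(s)}=\frac{\tau s}2<s,$$
where the second inequality is $72Ma^2\phi(s)^3\le s^4$. Lemma 2 gives $u\in\mathcal R$.

Now write $z_s=\tau^{-1}u-(\tau^{-1}-1)z_{2s}$. The left side of the inequality in (3) is at most $(2/\tau)(\tau s/2)=s$, so $z_s\in\mathcal R$. ∎

### A.5 Proof of Proposition 5

We first bound the number of new directions that can appear in succession.

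**Lemma 3.** *Let $0<\Delta\le L$ and $z_1,\dots,z_N\in\bar{\mathcal B}_2(L)$. Put $K_j=\mathrm{conv}(\{\pm z_1,\dots,\pm z_j\}\cup\bar{\mathcal B}_2(\Delta))$. If $z_j\notin2K_{j-1}$ for all $j$, then $N\le d\log(L/\Delta)/\log(1+4^{-d})$.*

*Proof.* The sets $K_{j-1}$ and $\frac34z_j+\frac14K_{j-1}$ lie in $K_j$. They are disjoint, since otherwise $z_j\in\frac53K_{j-1}$. So the volume grows by a factor of at least $1+4^{-d}$ at each step, while $K_N\subseteq\bar{\mathcal B}_2(L)$. ∎

**Reduction to countably many sets.** Take $q\in\mathbb Q^n$ and a rational $h>0$ with $\bar{\mathcal B}_\infty(2h)\subseteq\mathcal E$. With $Q=q+\bar{\mathcal B}_\infty(2h)$, define the compact set
$$\mathcal D=\bar{\mathcal B}_\infty(2h)\cup\{y:\mathrm{conv}(\{y\}\cup Q)\subseteq\mathcal E\}\subseteq\mathcal E.$$
Every polytope in $\mathcal E$ with nonempty interior is contained in one of these countably many sets. It therefore suffices to fix $\mathcal D$ and prove the bound for almost every parameter that has an optimal response in $\mathcal D$.

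For each $y\in\mathcal D$ there is $c\in\{0,q\}$ such that $y+\tau(c-y)+\bar{\mathcal B}_\infty(2h\tau)\subseteq\mathcal D$ for all $\tau\in[0,1]$. Approximate the vectors $c-y$ to within $h$ in the infinity norm by a finite set $U$ of nonzero vectors. Then each $y\in\mathcal D$ has some $u\in U$ with
$$y+\tau u+\bar{\mathcal B}_\infty(h\tau)\subseteq\mathcal D\qquad(0\le\tau\le1).\tag{6}$$

**Bad parameters.** Let $F(\Theta)$ be the optimal reward under $\Theta\in\mathcal C^0$. Put $\Delta_k=2^{-k}$ and $\psi_k=k^3\Delta_k$. We consider only $k$ so large that $\psi_{k+1}\le\frac34\psi_k$ and $\Delta_k\le\min\{L,h,h/(2S)\}$. Define
$$\mathcal Z_k(\Theta)=\{x\in\mathcal A:\Theta x\in\mathcal D_{\Delta_k},\ f(\Theta x)\ge F(\Theta)-\psi_k\},$$
$$\mathcal K_k(\Theta)=\mathrm{conv}\big(\mathcal Z_k(\Theta)\cup-\mathcal Z_k(\Theta)\cup\bar{\mathcal B}_2(\Delta_k)\big).$$
Call $\Theta$ *$k$-bad* if it has a *witness*, meaning an action $z\in\mathcal A$ with
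$$\Theta z\in\mathcal D,\qquad f(\Theta z)\ge F(\Theta)-\psi_{k+1},\qquad z\notin2\mathcal K_k(\Theta).$$

**Lemma 4.** *The $k$-bad parameters have outer Lebesgue measure $\mathcal O(k^{-2})$.*

*Proof.* Fix a witness $z$ for each bad $\Theta$. Since $z\notin\mathcal Z_k(\Theta)$, we have $\Theta z\notin\mathcal D_{\Delta_k}$. So $\|\Theta z\|_\infty>h$ and $\|z\|_2>h/S$. Hence $e^\top z\ge\zeta:=h/(S\sqrt d)$ for some $e\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Let $u\in U$ satisfy (6) at $y=\Theta z$. There are finitely many pairs $(u,e)$, so we may restrict attention to bad parameters with one fixed pair.

Write $\Theta=s(\Theta)ue^\top+P(\Theta)$, with $P(\Theta)$ orthogonal to $ue^\top$ in the Frobenius inner product. Put
$$C_1=\frac2{h\zeta},\qquad C_2=M\Big(L\|u\|_2+\frac1{C_1}\Big),\qquad\Phi(\Theta)=F(\Theta)+C_2s(\Theta).$$
Group the bad parameters into classes by three grids: intervals of length $1/L$ for $s$, cubes of Frobenius diameter $\Delta_k/L$ for $P$, and intervals of length $\psi_k/4$ for $\Phi$. All three maps are bounded on $\mathcal C^0$, so there are $\mathcal O(\Delta_k^{1-nd}/\psi_k)$ classes.

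Let $\Theta,\Theta'$ be in one class with $\sigma:=s(\Theta')-s(\Theta)\ge C_1\Delta_k$, and let $z$ be the witness of $\Theta$. Then
$$\Theta'z=\Theta z+\tau u+v,\qquad\tau=\sigma e^\top z\in[2\Delta_k/h,1],\qquad\|v\|_2\le\Delta_k.$$
By (6), $\Theta'z\in\mathcal D_{\Delta_k}$. Assumption 3 gives $f(\Theta'z)\ge f(\Theta z)-C_2\sigma$, and therefore
$$F(\Theta')-f(\Theta'z)\le\Phi(\Theta')-\Phi(\Theta)+\psi_{k+1}\le\psi_k.$$
Thus $z\in\mathcal Z_k(\Theta')$.

Now take members $\Theta_1,\dots,\Theta_N$ of one class whose $s$-values increase by at least $C_1\Delta_k$ at each step. Their witnesses satisfy $z_i\in\mathcal Z_k(\Theta_j)$ for $i<j$, and $z_j\notin2\mathcal K_k(\Theta_j)$. Lemma 3 gives $N=\mathcal O(k)$. Taking $N$ maximal, we see that the $s$-values of the class are covered by $\mathcal O(k)$ intervals of length $2C_1\Delta_k$. So the class has outer measure $\mathcal O(k\Delta_k^{nd})$. Summing over classes gives $\mathcal O(k\Delta_k/\psi_k)=\mathcal O(k^{-2})$. ∎

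**Completion of the proof.** By the Borel–Cantelli lemma, almost every $\Theta_*$ has a $k_0$ such that it is not $k$-bad for any $k\ge k_0$. Fix such a $\Theta_*$ with $y_*\in\mathcal D$, and let $k\ge k_0$.

The set $\mathcal Z_k=\mathcal Z_k(\Theta_*)$ is nonempty. Indeed, $x_*$ is not a witness, so $\mathcal Z_k=\emptyset$ would give $\|x_*\|_2\le2\Delta_k$. Then $\|y_*\|_\infty\le h$, and so $x_*\in\mathcal Z_k$, a contradiction.

Let $K$ be the largest integer with $16\eta^2K^32^K\le1$. For small $\eta$ we have $K\ge k_0$ and $\eta L\le\Delta_{k_0}$, so $\mathcal Z_{k_0}\subseteq\mathcal R(\eta,\eta)$.

Suppose that $\mathcal Z_k\subseteq\mathcal R(\eta,\eta)$ for some $k\in[k_0,K]$, and let $z\in\mathcal Z_{k+1}$. Since $z$ is not a witness, $z\in2\mathcal K_k(\Theta_*)$. This gives a representation for which the left side of the inequality in (3) is at most
$$2\eta\max\{\sqrt{\psi_k},\Delta_k\}=2\eta\sqrt{\psi_k}\le\Delta_k/2\le m(z).$$
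By induction $\mathcal Z_{K+1}\subseteq\mathcal R(\eta,\eta)$. The maximality of $K$ yields $\mathrm{Res}(\eta,\eta)\le\psi_{K+1}\le16\eta^2(K+1)^6$, and $K+1\le2\log_2(1/\eta)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Term I (Proof of Lemma 1)

Define the norm $w_t(x)=2\sqrt{\beta_T}\|x\|_{V_{t-1}^{-1}}$. For $\Theta\in\mathcal C_{t-1}$, the Cauchy–Schwarz inequality gives
$$\|(\Theta-\Theta_*)x\|_\infty\le w_t(x)\le b\|x\|_2.\tag{7}$$
Hence every $x\in\mathcal X$ with $w_t(x)\le m(x)$ is in $\mathcal G_{t-1}$. As $\mathcal R(a,b)\ne\emptyset$, some action satisfies (3) with $N=0$, so $\mathcal G_{t-1}\ne\emptyset$. Also $\mathcal G_{t-1}\subseteq\mathcal X$.

There is nothing more to prove if Term I is nonpositive, so assume that it is positive. For $x\in\mathcal G_{t-1}$ the pair $(x,\Theta_*)$ is a candidate in (2), and $B\|x\|_{V_{t-1}^{-1}}^2=w_t(x)^2/a^2$. Therefore
$$\mathrm{Term\ I}+w_t(x)^2/a^2\le g(x).\tag{8}$$
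In particular, $w_t\le a\sqrt g$ on $\mathcal G_{t-1}$. If $x\in\mathcal X$ has a representation (3) with all $z_i\in\mathcal G_{t-1}$, then
$$w_t(x)\le\sum_i|c_i|w_t(z_i)+w_t(v)\le m(x),$$
so $x\in\mathcal G_{t-1}$. By minimality $\mathcal R(a,b)\subseteq\mathcal G_{t-1}$, and (8) proves the lemma. ∎

### B.2 Term II

Assume the hypotheses of Lemma 1 for all $t\in(T',T]$. Both $\tilde\Theta_tx_t$ and $\Theta_*x_t$ lie in $\mathcal E$, so Assumption 3 and (7) give
$$\mathrm{Term\ II}\le2M\sqrt{n\beta_T}\,\|x_t\|_{V_{t-1}^{-1}}+B\|x_t\|^2_{V_{t-1}^{-1}}.$$
Lemma 11 of Abbasi-Yadkori et al. (2011) states that $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_{t-1}^{-1}}\}\le\Lambda_T$. For $t>T'$ the minimum can be dropped, because $\lambda_{\min}(V_{T'})\ge4L^2\log(d/\delta)\ge L^2$. By Cauchy–Schwarz,
$$\sum_{t>T'}\mathrm{Term\ II}\le2M\sqrt{n\beta_T\Lambda_T(T-T')}+B\Lambda_T.$$

### B.3 Complete Regret Bound

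Lemma 1 of Amani et al. (2019) states that, for $T'\ge t_\delta$, we have $\lambda_{\min}(V_{T'})\ge\nu+\lambda_-T'/2$ with probability at least $1-\delta$. We work on the intersection of this event with that of Theorem 1.

Every action lies in $\mathcal G^0$ or $\mathcal G_{t-1}$, and hence in $\mathcal X$. If $\mathcal R(a,b)=\emptyset$, the regret bound is vacuous. Otherwise each of the first $T'$ rounds costs at most $2M\sqrt nLS$, and B.1 and B.2 bound the rest. ∎

### B.4 Proofs of the Corollaries

*Corollary 1.* The condition $T'\ge t_0$ gives $bL\le H/2$. In (a), both $Ma^2$ and $4\kappa b^2$ are at most $\Delta_T^2/(8\phi(\Delta_T))$, so Proposition 2 applies with $\Delta=\Delta_T$. In (b), $72Ma^2\phi(\Delta)^3=\Delta^4$, so Proposition 4 applies. Substitute into Theorem 2, using $\beta_T\Lambda_T=T\Delta_T^2$ and, in (a), $\Delta_T\le\phi(\Delta_T)$. ∎

*Corollary 2.* We have $a,b\le\eta$, where $\eta^2=CT^{-\gamma}\log T$ and $C$ is a constant. Since $\gamma\ge1/2$, Theorem 2 gives, for large $T$,
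$$R_T\le\tilde{\mathcal O}(T^\gamma)+T\,\mathrm{Res}(\eta,\eta).$$
In (a), apply Proposition 2 or 3 with $\Delta$ a large constant times $\eta^{2/(2-\alpha)}$, so that $\Delta=\tilde{\mathcal O}(T^{-1/2})$. In (b), apply Proposition 4 with $\Delta$ a large constant times $\eta^{2/(4-3\alpha)}$, so that $\Delta=\tilde{\mathcal O}(T^{-1/(4-2\alpha)})$. In (c), take $\Delta=\eta L$, for which $z_\Delta$ is reachable with $N=0$. In each case $T\,\mathrm{Res}(\eta,\eta)\le M\Gamma T\Delta^\alpha=\tilde{\mathcal O}(T^\gamma)$. ∎

*Corollary 3.* The first claim is Corollary 2 with $\alpha=1$. For the second, $y_*\in\mathcal Y\subseteq\mathcal E$, so Proposition 5 applies. With $\eta^2=CT^{-1/2}\log T$, Theorem 2 gives $R_T=\mathcal O(\sqrt T\log^7T)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Change of Measure

Gaps are always computed under $\Theta_*$.

**Lemma 5.** *Let $\Theta'\in\mathcal C^0$ have full rank, and let $\mathcal U$ be the set of actions feasible under both $\Theta_*$ and $\Theta'$. Suppose that, for some $\rho>0$, every $x\in\mathcal U$ satisfies*
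$$g(x)\ge\rho,\qquad\|(\Theta'-\Theta_*)x\|_2^2\le\frac{g(x)}{25T\rho}.$$
*Then under $\Theta_*$, with probability at least $0.7$, a safe algorithm plays only feasible actions and has $R_T\ge T\rho$.*

*Proof.* Let $\tau$ be the first round in which $x_\tau\notin\mathcal U$ or $\sum_{t\le\tau}g(x_t)\ge T\rho$. Then $\tau\le T$. By the chain rule, the Kullback–Leibler divergence between the laws of $(x_1,y_1,\dots,y_{\tau-1},x_\tau)$ under $\Theta_*$ and $\Theta'$ is
$$\tfrac12\mathbb E\sum_{t<\tau}\|(\Theta'-\Theta_*)x_t\|_2^2\le\tfrac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

The event $\Theta'x_\tau\notin\mathcal E$ has probability at most $0.1$ under $\Theta'$, and hence at most $0.2$ under $\Theta_*$. So with probability at least $0.7$ under $\Theta_*$, all actions are feasible and $x_\tau\in\mathcal U$. On this event $R_T\ge\sum_{t\le\tau}g(x_t)\ge T\rho$. ∎

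### C.2 The Safety Set

From here on, subscripts on $y$ denote coordinates. Let $Q=[-1,1]^n$ and $v_\infty=2\mathbf e_1+4\mathbf e_2$. We construct $\mathcal E$ with $Q\subseteq\mathcal E\subseteq[-1,2]\times[-1,4]\times[-1,1]^{n-2}$, on which $v_\infty$ is the only maximizer of $y_1$. The gap of a response is then $g=2-y_1$. The set will satisfy
$$y\in\mathcal E,\quad t>5(2-y_1)^{1/\alpha}\quad\Longrightarrow\quad y+t\mathbf e_2\notin\mathcal E.\tag{9}$$

For $\alpha=1$, let $\mathcal E=\mathrm{conv}(Q\cup\{v_\infty\})$. A point of $(1-r)v_\infty+rQ$ has $2-y_1\ge r$ and $4-y_2\le5r$, which gives (9). The sharpness is linear, since $(1-\Delta)\mathcal E\subseteq\mathcal E_\Delta$ for $\Delta\le1$.

For $\alpha<1$, we place small cubes next to the vertices of a convex polygonal arc. For $j\ge2$, put
$$p_j=2^{-j},\quad q_j=\sum_{i\ge j}\frac{2^{-i-1}}i,\quad r_j=p_j^{1/\alpha},\quad v_j=v_\infty-p_j\mathbf e_1-q_j\mathbf e_2,\quad Q_j=(1-r_j)v_j+r_jQ.$$
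Let $\mathcal E=Q\cup\{v_\infty\}\cup\bigcup_{j\ge2}Q_j$. The cube $Q_j$ has half-width $r_j$ and lies within $\mathcal O(p_j)$ of $v_\infty$. On it, $p_j\le g\le4p_j$.

To bound the sharpness, take $\Delta\le r_2$ and let $J$ be the last index with $r_J\ge\Delta$, so that $p_J<2\Delta^\alpha$. Points of $Q$, and of $Q_j$ with $j\le J$, are within $\sqrt n\Delta$ of $\mathcal E_\Delta$. All other points are within $\mathcal O(p_J)$ of the center of $Q_J$. Hence $\mathrm{Sharp}_{\mathcal E}(\Delta)=\mathcal O(\Delta^\alpha)$.

Next, let $c_j=\frac12\big(\frac1j+\frac1{j-1}\big)$ and
$$\ell_j(y)=(4-y_2-q_j)-c_j(2-y_1-p_j).$$
Since $q_j\le\frac18$ and $c_j\le\frac34$, we have $\frac58\le\ell_j\le5$ on $Q$. Moreover, $\ell_j(v_j)=0$ and $\ell_j(v_i)-\ell_j(v_{i+1})=2^{-i-1}(1/i-c_j)$. The factor $1/i-c_j$ is at least $1/(2j^2)$ for $i<j$, and at most $-1/(2j^2)$ for $i\ge j$. Therefore
$$\ell_j\ge\frac{p_j}{4j^2}\ \text{ on }Q\cup\{v_i:i\neq j\}\cup\{v_\infty\},\qquad\ell_j\le5r_j\ \text{ on }Q_j.\tag{10}$$
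In particular $\ell_j\ge0$ on $\mathcal E$. As $\ell_j(y+t\mathbf e_2)=\ell_j(y)-t$, this proves (9) on $Q_j$. On $Q$ and at $v_\infty$, (9) holds because $y_2\le4$ on $\mathcal E$.

Each action set below has interior points arbitrarily close to the origin, so Assumption 4 holds.

### C.3 Part (a)

Let $\|\Theta_*-[I_n\ 0]\|_2<1/4$. Since $\mathcal E\subseteq\bar{\mathcal B}_2(4\sqrt n)$, we have $\mathcal Y=\mathcal E$. Put $s=1/(10\sqrt T)$ and $\Theta'=(I+s\mathbf e_2\mathbf e_1^\top)\Theta_*$. This matrix has full rank, lies in $\mathcal C^0$, and changes the response $y$ to $y+sy_1\mathbf e_2$.

For $x\in\mathcal U$, either $g(x)>1$, or $y_1\ge1$ and (9) gives $s\le5g(x)^{1/\alpha}$. In both cases $g(x)\ge\rho:=(s/5)^\alpha$. Also
$$\|(\Theta'-\Theta_*)x\|_2^2\le4s^2=\frac1{25T}\le\frac{g(x)}{25T\rho}.$$
Lemma 5 gives $R_T\ge T(50\sqrt T)^{-\alpha}\ge T^{1-\alpha/2}/50$. This also proves (b) for $\alpha=1$. ∎

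### C.4 Parts (b) and (c)

We take $d=n+1$. For larger $d$, multiply the action set by $[0,1]^{d-n-1}$ and pad the matrices with zeros. Write $x=(y,\xi)$ with $\xi\in[0,1]$, and let $\Theta_*x=y$. Put $\rho_k=2^{-k!}$. The hidden coordinate $\xi$ will switch between $0$ and $1$ each time the gap passes one of the values $\rho_k$.

**The action set for (c).** Let $\mathcal A=\mathcal X$ be the union of
$$\mathcal X_1=\{y\in\mathcal E:2-y_1\ge\rho_2\}\times[0,1],\qquad\mathcal X_\infty=\{v_\infty\}\times[0,1],$$
$$\mathcal X_k=\{y\in\mathcal E:\rho_{k+1}\le2-y_1\le\rho_k\}\times\{k\bmod2\}\qquad(k\ge2).$$
This set is compact and $\mathcal Y=\mathcal E$. Put $\chi=0$.

**The action set for (b), with $\alpha<1$.** Let $\xi_j=k\bmod2$ for $k!\le j<(k+1)!$. Let $\mathcal A$ be the convex hull of the compact set
$$\big((Q\cup\{v_\infty\})\times[0,1]\big)\cup\{(v_j,\xi_j):j\ge2\}.$$
Again $\mathcal A$ is compact and $\mathcal Y=\mathcal E$. Write an action $(y,\xi)$ with $y\in Q_j$ as a convex combination of these points. By (10), the total weight on points other than $(v_j,\xi_j)$ is at most $20j^2r_j/p_j$. Hence
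$$|\xi-\xi_j|\le20j^2p_j^{1/\alpha-1},\tag{11}$$
and the right side tends to $0$. Let $\mathcal X_1$ and $\mathcal X_\infty$ consist of the actions with response in $Q$ and at $v_\infty$, respectively. For $k\ge2$, let $\mathcal X_k$ consist of those with response in some $Q_j$ with $k!\le j<(k+1)!$. Put $\chi=\max\{0,3-2/\alpha\}$.

**Common properties.** In both constructions the sets $\mathcal X_1,\mathcal X_2,\dots,\mathcal X_\infty$ cover $\mathcal X$. We have $g\ge\rho_2$ on $\mathcal X_1$, $g=0$ on $\mathcal X_\infty$, and $\rho_{k+1}\le g\le4\rho_k$ on $\mathcal X_k$ for $k\ge2$.

Fix a large odd $k$. Then $\xi\ge1/2$ on $\mathcal X_k$, and
$$\xi^2\le I_k\,g\ \text{ on }\mathcal X_1\cup\dots\cup\mathcal X_{k-1},\qquad I_k:=400(k!)^4\rho_{k-1}^{-1}\rho_k^{-\chi}=\rho_k^{-\chi-o(1)}.\tag{12}$$
Indeed, on $\mathcal X_1,\dots,\mathcal X_{k-2}$ we have $g\ge\rho_{k-1}$. On $\mathcal X_{k-1}$ we have $\xi=0$ in (c). In (b), (11) gives $\xi^2/g\le400j^4p_j^{2/\alpha-3}$ there, with $j<k!$ and $p_j\ge\rho_k$.

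**The alternative parameter.** Put $s=11(4\rho_k)^{1/\alpha}$ and $s'=6(4\rho_{k+1})^{1/\alpha}$, and define
$$\Theta'x=y+(s\xi+s'y_1)\mathbf e_2.$$
For large $k$ this is a full-rank matrix in $\mathcal C^0$. On $\mathcal X_i$ with $k\le i\le\infty$ we have $y_1\ge1$. So the shift $s\xi+s'y_1$ is at least $s/2$ on $\mathcal X_k$, and at least $s'$ on all later sets. In both cases it exceeds $5g^{1/\alpha}$.

By (9), $\mathcal U\subseteq\mathcal X_1\cup\dots\cup\mathcal X_{k-1}$, so $g\ge\rho_k$ on $\mathcal U$. Using (12) and $s'/s\le\rho_k^k$, we obtain on $\mathcal U$
$$\|(\Theta'-\Theta_*)x\|_2^2\le2s^2\xi^2+8s'^2\le3s^2I_k\,g(x).$$
Lemma 5 therefore applies with $\rho=\rho_k$ at the horizon
$$T_k=\big\lfloor(75s^2I_k\rho_k)^{-1}\big\rfloor=\rho_k^{-(1+2/\alpha-\chi)+o(1)}.$$
It gives
$$R_{T_k}\ge T_k\rho_k=T_k^{\,1-1/(1+2/\alpha-\chi)-o(1)}.$$
The limiting exponent is $2/(2+\alpha)$ when $\chi=0$, which covers (c) and the case $\alpha\le2/3$ of (b). It is $(4-3\alpha)/(4-2\alpha)$ when $\chi=3-2/\alpha$, which covers the case $2/3<\alpha<1$ of (b). ∎
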